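\documentclass[final]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Cset}{\mathbb{C}}
\newcommand{\Fset}{\mathbb{F}}

\begin{document}

\title[Spectral assignment by output feedback]{On assigning the whole spectrum of a generic neutral type system by output feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neutral type system of dimension $n$, with $m$ inputs and $p$ outputs, is closed by an output feedback which has the same unit memory and may use derivatives of the output. We prove that a generic real or complex system can be given the whole spectrum of any other system of the same form and dimension if and only if $mp\ge n$. If $mp\ge n$ and only the neutral, input and output matrices are generic, arbitrary assignment with a fixed number of additional integrators is equivalent to spectral controllability and observability. For generic systems with $n\le mp-\min(m,p)$, complex distributed delays alone assign every spectrum compatible with the given neutral term.
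\end{abstract}

\maketitle

\section{Introduction}
Spectral assignment becomes a nonlinear problem as soon as the feedback has several inputs at its disposal and sees only a part of the state. For finite dimensional systems with $n$ states, $m$ inputs and $p$ outputs, a count of parameters shows that static output feedback can assign every spectrum only if $mp\ge n$. For generic complex systems this condition is sufficient, by a theorem of Brockett and Byrnes \cite{BB}. For generic real systems $mp>n$ is sufficient, by a theorem of Wang \cite{Wang}, while $mp=n$ need not be \cite{EG}. A delay system has infinitely many eigenvalues, and there is no finite count of parameters to start from.

We study this problem for the neutral type systems
\begin{equation}\label{sys}
\begin{aligned}
\dot z(t)&=A_{-1}\dot z(t-1)+\int_{-1}^0A_2(\theta)\dot z(t+\theta)\dd\theta
+\int_{-1}^0A_3(\theta)z(t+\theta)\dd\theta+Bu(t),\\
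y(t)&=Cz(t).
\end{aligned}
\end{equation}
Here $z(t)\in\Fset^n$, $u(t)\in\Fset^m$, $y(t)\in\Fset^p$, the field $\Fset$ is $\Rset$ or $\Cset$, $1\le m,p\le n$, $\rank B=m$, and the kernels $A_2,A_3$ have entries in $L_2(-1,0)$. The feedback is built from the same operations as the system:
\begin{equation}\label{fb}
u(t)=K_0\dot y(t)+K_{-1}\dot y(t-1)+\int_{-1}^0K_2(\theta)\dot y(t+\theta)\dd\theta
+\int_{-1}^0K_3(\theta)y(t+\theta)\dd\theta,
\end{equation}
with square integrable $K_2,K_3$. If $\det(I-BK_0C)\ne0$, the closed loop is again of the form \eqref{sys}. The spectrum of \eqref{sys} consists of the zeros, counted with multiplicity, of the determinant of
$$
\Delta(\lambda)=\lambda I-\lambda\e^{-\lambda}A_{-1}-\int_{-1}^0\lambda\e^{\lambda\theta}A_2(\theta)\dd\theta-\int_{-1}^0\e^{\lambda\theta}A_3(\theta)\dd\theta .
$$

When the eigenvalues of $A_{-1}$ are simple and nonzero, the spectrum forms $n$ chains quadratically close to their logarithms \cite{RSR05}. K.~Sklyar, Rabah and G.~Sklyar \cite{SRS,SRS15} proved a converse: any distinct numbers with this asymptotics can be made eigenvalues. They choose all entries of $A_2$ and $A_3$, which corresponds to $B=C=I$. This allows them to prescribe the eigenvectors as well, and their equations become linear. Infinite pole assignment by state feedback with fewer inputs is studied in \cite{RSR08}, and finite spectrum assignment by state feedback for retarded systems in \cite{MO}. For output feedback, Zaitsev and Kim \cite{ZK} obtained rank criteria for retarded equations whose special structure makes the characteristic function affine in the gains. We know of no counterpart of the theorems of Brockett--Byrnes and Wang for the whole spectrum of a delay system. Our question is therefore:\\[1.5ex]
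\textit{How many inputs and outputs are needed in order that the feedback \eqref{fb} can give the system \eqref{sys} the spectrum of an arbitrary system of the same form and dimension?}\\[1.5ex]
The answer for generic systems, over both fields, is $mp\ge n$ (Theorem~\ref{T1}). Thus about $\sqrt n$ inputs and $\sqrt n$ outputs suffice to place all $n$ chains exactly, or to replace them by $n$ prescribed eigenvalues. Generic means that the triple $(A_{-1},B,C)$ lies outside a proper algebraic set and that the kernels lie in an open dense set. For $mp<n$ no system has this property. If $mp\ge n$ and the triple is generic, we also treat all kernels: arbitrary assignment with a number of additional integrators independent of the target is equivalent to spectral controllability and observability (Theorem~\ref{T2}). Finally, for generic systems with $n\le mp-\min(m,p)$ one can take $K_0=0$. Over $\Cset$ one can then also take $K_{-1}=0$ if the target has the same neutral term as the system (Theorem~\ref{T3}). In that case only $A_2$ and $A_3$ are changed, as in \cite{SRS}.

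We borrow from the finite dimensional theory the idea of linearizing at a controller whose closed loop determinant vanishes identically \cite{Wang,RSW,LK}. The work lies in constructing such controllers for delay systems and in proving that the linearization is onto. The term $K_{-1}$ is then removed by a gluing argument, of the kind used in geometric analysis, which spreads it over a very short interval of delays.

\section{Functional form of the system and of the feedback}
All spaces are over $\Fset$. We complexify them without comment when we test surjectivity or evaluate at nonreal points. Let $\Pi_k$ be the space of polynomials of degree at most $k$, with $\Pi_{-1}=\{0\}$. For integers $\nu,s\ge0$, let $E_\nu^s$ be the space of entire functions
\begin{equation}\label{E}
f(\lambda)=\lambda^s\Big(f^\sharp(\e^{-\lambda})+\int_0^\nu\e^{-\lambda t}g_f(t)\dd t\Big)+r_f(\lambda),
\end{equation}
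where $f^\sharp\in\Pi_\nu$, $g_f\in L_2(0,\nu)$ and $r_f\in\Pi_{s-1}$. These three data are unique, and they make $E_\nu^s$ a Hilbert space. We call $f^\sharp=f^\sharp(w)$ the \emph{symbol} of $f$ and $g_f$ its \emph{density}. The functions with zero symbol form a subspace $Z_\nu^s$. For example, $E_0^s=\Pi_s$ and $Z_0^s=\Pi_{s-1}$.

We write $\widehat g$ for the Laplace transform, and we let $w$ act on densities as the shift by one. Then $L_2(0,\nu)=\Pi_{\nu-1}\otimes L_2(0,1)$: a density is a sum $\sum_{j<\nu}w^jg_j$ with $\nu$ \emph{pieces} $g_j\in L_2(0,1)$.

\begin{lemma}\label{Lmult}
1. The space $E_\nu^s$ is compactly embedded in $Z_\nu^{s+1}$, and its elements have bounded densities there. If $\nu\ge1$, then $Z_\nu^s$ is dense in $Z_\nu^{s+1}$.

2. Multiplication $E_\nu^s\times E_{\nu'}^{s'}\to E_{\nu+\nu'}^{s+s'}$ is bounded, $(fh)^\sharp=f^\sharp h^\sharp$, and
$g_{fh}-f^\sharp g_h-h^\sharp g_f\in L_\infty$.

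3. Let a $k\times q$ matrix $L$ with entries in $E_{\nu'}^{s'}$ act from $(Z_\nu^s)^q$ to $(Z_{\nu+\nu'}^{s+s'})^k$. If $L^\sharp=0$, this operator is compact. If $L^\sharp\Pi_{\nu-1}^q=\Pi_{\nu+\nu'-1}^k$, its range is closed and has finite codimension.
\end{lemma}
\begin{proof}
For a measure $\mu$ on $[0,\nu]$ we have $\widehat\mu(\lambda)=\widehat\mu(0)+\lambda\widehat g(\lambda)$ with $g(t)=-\mu((t,\nu])$. This gives the embedding and its properties. As $\mu$ runs over $L_2(0,\nu)$, the function $g$ runs over all $H^1$ functions with $g(\nu)=0$, and $\widehat\mu(0)=-g(0)$. The pairs $(g,g(0))$ are dense in $L_2(0,\nu)\times\Fset$, which proves the density assertion.

Multiply two expressions \eqref{E}. The terms containing $r_f$ or $r_h$ belong to $E_{\nu+\nu'}^{s+s'-1}$, and the others have the density $f^\sharp g_h+h^\sharp g_f+g_f*g_h$. The convolution is a bounded function, and it depends compactly on $g_h$ when $g_f$ is fixed. This proves 2. It also shows that the operator in 3 differs by a compact operator from $L^\sharp\otimes I$ acting on densities, which proves 3.
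\end{proof}

Let $H^2_+$ and $H^2_-$ be the Hardy spaces of the right and left half-planes. Put
$$
\omega_+^{\nu,s}=(\lambda+1)^s,\qquad \omega_-^{\nu,s}=\e^{-\nu\lambda}(\lambda-1)^s .
$$
For $f\in E_\nu^s$ the functions $f/\omega_\pm^{\nu,s}$ are bounded in the respective closed half-planes. By the Riemann--Lebesgue lemma,
\begin{equation}\label{asym}
f/\omega_+^{\nu,s}-f^\sharp(\e^{-\lambda})\to0,\qquad
f/\omega_-^{\nu,s}-\e^{\nu\lambda}f^\sharp(\e^{-\lambda})\to0
\end{equation}
there as $|\lambda|\to\infty$.

\begin{lemma}\label{LHardy}
Write $\omega_\pm=\omega_\pm^{\nu,s}$.

1. $Z_\nu^s=\omega_+H^2_+\cap\omega_-H^2_-$, and $\|f/\omega_+\|_{L_2(\ii\Rset)}$ is an equivalent norm on this space. In particular, if $f\in Z_\nu^{s+1}$ and $f(c)=0$, then $f/(\lambda-c)\in Z_\nu^s$.

2. Every bounded functional on $Z_\nu^s$ has the form $\int_{\ii\Rset}\Phi f\dd\lambda$ with $\omega_+\Phi\in L_2(\ii\Rset)$. It is zero if and only if $\Phi\in\omega_+^{-1}H^2_++\omega_-^{-1}H^2_-$. This sum is direct.
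\end{lemma}
\begin{proof}
A function in $\omega_+H^2_+\cap\omega_-H^2_-$ is entire, by Morera's theorem. Subtracting its Taylor polynomial of degree $s-1$ and dividing by $\lambda^s$ reduces the equality in 1 to the Paley--Wiener theorem. The norms are equivalent by the open mapping theorem.

The function $\vartheta=\omega_-/\omega_+$ is inner in the right half-plane, and $\omega_-^{-1}Z_\nu^s=\vartheta^{-1}H^2_+\cap H^2_-$. For the bilinear pairing, each Hardy space is its own annihilator. Hence the annihilator of this intersection is the orthogonal sum $\vartheta H^2_+\oplus H^2_-$. This gives 2.
\end{proof}

The functions $\lambda\widehat k_2+\widehat k_3$ with $k_2,k_3\in L_2(0,1)$ fill $Z_1^1$. From now on we write $A=A_{-1}$. As the kernels vary, $\Delta$ runs over all matrices in $(E_1^1)^{n\times n}$ with symbol $I-wA$, and the map $(A_2,A_3)\mapsto\Delta$ is continuous and open. Since $1,\e^{-\lambda}\in Z_1^1$, terms $A_0z(t)+A_1z(t-1)$ are included in \eqref{sys}. In the same way, the transfer matrix $K(\lambda)$ of \eqref{fb} is an arbitrary element of $(E_1^1)^{m\times p}$, with symbol $K_0+wK_{-1}$.

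We shall use an elementary fact several times. If $L_0J=I$ and $LJ$ is invertible, then
\begin{equation}\label{rinv}
J(LJ)^{-1}\ \text{ is a right inverse of }L,\ \text{ and it equals }J\text{ when }L=L_0 .
\end{equation}

\section{An equation for the controller (spectral equation)}
A \emph{pair of order} $\sigma\ge0$ is a pair of matrices $D\in(E_0^\sigma)^{m\times m}$, $N\in(E_1^{\sigma+1})^{m\times p}$. It is a \emph{controller} if $D^\sharp=I$, and it then acts by $Du=Ny$. Controllers of order zero are the feedbacks \eqref{fb}. In general $N$ differs from some $\lambda^\sigma K(\lambda)$ by a polynomial of degree less than $\sigma$, so the controller is a feedback \eqref{fb} supplemented with $m\sigma$ integrators.

We choose a basis in which
$$
B=\binom{0}{I_m},\qquad\text{and write}\qquad\Delta=\binom PQ,
$$
where $Q$ has $m$ rows. The characteristic function of the closed loop is
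$$
\chi(D,N)=\det\begin{pmatrix}\Delta&-B\\-NC&D\end{pmatrix}=\det M,\qquad M=\binom{P}{DQ-NC}.
$$
The $i$-th row of $M$ has entries in $E_1^{s_i}$, where $s_i=1$ for $i\le n-m$ and $s_i=\sigma+1$ otherwise. Thus $\chi$ is a continuous polynomial map into $E_n^\ell$, where $\ell=n+m\sigma$. For a constant matrix $G$,
\begin{equation}\label{hom}
\chi(GD,GN)=\det G\cdot\chi(D,N).
\end{equation}

A function $f\in E_n^\ell$ is \emph{admissible of order} $\sigma$ if $f^\sharp(0)=1$. Such a function is determined by its zeros, by Hadamard's theorem and because $f(\lambda)\sim\lambda^\ell$ as $\lambda\to+\infty$. A controller \emph{assigns} $f$ if it solves the spectral equation
\begin{equation}\label{spec}
\chi(D,N)=cf,\qquad c\ne0 .
\end{equation}
In this case $c=\det(I-BK_0C)$, so the closed loop is well defined. The characteristic determinant of every system \eqref{sys} is admissible of order zero, and so is every monic polynomial of degree $n$.

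The following statement replaces the count of parameters.

\begin{proposition}\label{Pnec}
Let $mp<n$. For any system and any order, the functions that can be assigned form a meagre subset of the admissible functions. The same holds within the admissible functions with any given symbol.
\end{proposition}
\begin{proof}
Let $W$ be the sum of $L_\infty(0,1)$ and the span of the entries of $g_\Delta$. By Lemma~\ref{Lmult}, for a controller $(D,N)$ the density of $\chi(D,N)$ differs by a bounded function from
$$
\tr\big(\adj M^\sharp\,(g_\Delta-Bg_NC)\big).
$$
Modulo $W$, its $n$ pieces lie in the span of the $mp$ entries of $g_N$. Hence the pieces of $g_f$ are linearly dependent modulo $W$ whenever $f$ can be assigned.

Write $W$ as a countable union of closed subsets $W_k$ of $L_2(0,1)$. The tuples $(g_0,\dots,g_{n-1})$ such that $\sum a_jg_j\in W_k$ for some unit vector $a$ form a closed set. This set has no interior. Indeed, $W$ has infinite codimension, so we can choose $h_0,\dots,h_{n-1}$ independent modulo $W+\operatorname{span}\{g_j\}$. The functions $g_j+\varepsilon h_j$ are then independent modulo $W$ for every $\varepsilon\ne0$.
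\end{proof}

The derivative of $\chi$ is
\begin{equation}\label{der}
\dd\chi(\delta D,\delta N)=\tr\big(\adj M\cdot B\,(\delta D\,Q-\delta N\,C)\big).
\end{equation}
Let $\mathcal V=(Z_0^\sigma)^{m\times m}\times(Z_1^{\sigma+1})^{m\times p}$ be the space of variations with zero symbol. We call a pair \emph{singular} if $\chi(D,N)\equiv0$, and \emph{submersive} if $\dd\chi$ maps $\mathcal V$ onto $Z_n^\ell$. The submersive pairs form an open set.

\section{The spectral equation at the level of symbols}
Let $D_*\in\Fset^{m\times m}$ and $N_*\in\Pi_1^{m\times p}$, and consider the pencil
$$
M_*(w)=\binom{P^\sharp}{D_*Q^\sharp-N_*C}.
$$
Its value at $w=\infty$ is understood as the coefficient of $w$. We call $(D_*,N_*)$ a \emph{degenerating symbol} of the triple $(A,B,C)$ if there are $\nu\ge1$ and $v_*\in\Pi_{\nu-1}^n$ such that:
\begin{enumerate}
\item[(D1)] $P^\sharp\Pi_{\nu-2}^n=\Pi_{\nu-1}^{n-m}$;
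\item[(D2)] the components of $Cv_*$ span $\Pi_{\nu-1}$;
\item[(D3)] $M_*v_*=0$, and $\rank M_*(w)=n-1$ for all $w\in\Cset\cup\{\infty\}$;
\item[(D4)] either $D_*=I$ (\emph{first kind}) or $N_*(0)=0$ (\emph{second kind}).
\end{enumerate}
The map $\sum b_jw^j\mapsto\sum A^{\nu-1-j}b_j$ from $\Pi_{\nu-1}^n$ onto $\Fset^n$ has the kernel $(I-wA)\Pi_{\nu-2}^n$. Therefore (D1) means that $\rank(B,AB,\dots,A^{\nu-1}B)=n$.

A property holds for a \emph{generic triple} if it holds outside a proper algebraic subset of the space of triples.

\begin{lemma}\label{Lgen}
A generic triple has a degenerating symbol of the first kind if $n\le mp$, and of the second kind if $n\le m(p-1)$.
\end{lemma}
\begin{proof}
We begin with one example. Put $\nu=p$ for the first kind, $\nu=p-1$ for the second, and $k=n-\nu+1$. Let $Ae_j=e_{j+1}$ for $j<n$ and $Ae_n=0$. Let $C$ select the last $p$ coordinates. As the columns of $B$ take $m$ distinct basis vectors which include $e_1$ and all of $e_k,e_{k-\nu},e_{k-2\nu},\dots$ with positive index. This requires $\lceil n/\nu\rceil\le m$ vectors, and it gives (D1). A permutation of coordinates brings $B$ to our standard form. Consider
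$$
M_*=I-wA-e_ke_k^T,\qquad v_*=\sum_{j=0}^{\nu-1}w^je_{k+j}.
$$
For the first kind, this pencil is obtained from $D_*=I$ and $BN_*C=e_ke_k^T$. For the second kind, replace by zero the diagonal entry of $D_*=I$ that corresponds to row $k$, and take $BN_*C=we_ke_{k-1}^T$. Clearly $M_*v_*=0$, and (D2) holds. Deleting row $k$ and column $k$ of $M_*$ leaves a unipotent matrix, and $\rank A=n-1$. So (D3) holds.

Now let the triple vary. The change of basis that normalizes $B$ can be taken rational in $B$, so we may keep $B$ fixed. By (D1), the map $P^\sharp:\Pi_{\nu-1}^n\to\Pi_\nu^{n-m}$ is onto at the example. By \eqref{rinv}, $v_*$ extends to a solution of $P^\sharp v_*=0$ which is rational in $(A,C)$ over $\Fset$ and regular at the example. In the same way we extend the rows of $(D_*,N_*)$, preserving $M_*v_*=0$ and (D4). For the first kind we use the map $\kappa\mapsto\kappa Cv_*$ on $\Pi_1^p$. For the second kind we use $(d,\kappa)\mapsto dQ^\sharp v_*-w\kappa Cv_*$ on $\Fset^m\times\Fset^p$. At the example both maps are onto $\Pi_\nu$, by (D2) and because $Q^\sharp(0)v_*(0)\ne0$. Conditions (D1) and (D2) are Zariski open. So is the rank condition in (D3), since the projective line is complete.
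\end{proof}

\begin{lemma}\label{Lsym}
For a degenerating symbol, the entries of $C\adj M_*\,B$ span $\Pi_{n-1}$. The map $(D^\sharp,N^\sharp)\mapsto\chi^\sharp\in\Pi_n$ is a submersion at $(D_*,N_*)$. For the second kind this remains true on the subspace $N^\sharp(0)=0$.
\end{lemma}
\begin{proof}
By (D3), the Kronecker form of $M_*$ \cite[Ch.~XII]{Gant} has no regular part. It has one column minimal index $a$ and one row minimal index $n-1-a$. Hence $\adj M_*=v\eta$, where the components of the column $v$ span $\Pi_a$ and those of the row $\eta$ span $\Pi_{n-1-a}$. By (D2), the null vector $v_*$ has no zeros and has degree $\nu-1$. So $a=\nu-1$, and we may take $v=v_*$.

By (D2), the entries of $C\adj M_*\,B$ span $\eta B\Pi_{\nu-1}^m$. By (D1), $\Pi_{\nu-1}^n=M_*\Pi_{\nu-2}^n+B\Pi_{\nu-1}^m$. Since $\eta M_*=0$, the span equals $\eta\Pi_{\nu-1}^n=\Pi_{n-1}$.

It follows from \eqref{der} that the variations of $N^\sharp$ give all of $\Pi_n$, and that those vanishing at $0$ give $w\Pi_{n-1}$. On the subspace $N^\sharp(0)=0$ we have
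\begin{equation}\label{lead}
\chi^\sharp(0)=\det D^\sharp .
\end{equation}
For the second kind, (D3) at $w=0$ gives $\rank D_*=m-1$, so the derivative of \eqref{lead} is not zero.
\end{proof}

The next step is the scaling argument of \cite{Wang,RSW,LK}.

\begin{proposition}\label{Pscale}
Suppose that there is a singular submersive pair of order $\sigma$ with a degenerating symbol. Then every admissible function $f$ of order $\sigma$ is assigned by a submersive controller. If the symbol is of the second kind, this controller can be chosen with $K_0=0$, and then $\chi=f$.
\end{proposition}
\begin{proof}
Consider $\chi$ on all pairs for the first kind, and on the pairs with $N^\sharp(0)=0$ for the second. At the given pair, $\dd\chi$ is onto $E_n^\ell$, by submersivity and Lemma~\ref{Lsym}. By the implicit function theorem, for small $\varepsilon\ne0$ there is a nearby, hence submersive, pair with $\chi(D,N)=\varepsilon f$. The matrix $D^\sharp$ is invertible. For the first kind it is close to $I$, and for the second $\det D^\sharp=\varepsilon$ by \eqref{lead}. Now apply \eqref{hom} with $G=(D^\sharp)^{-1}$.
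\end{proof}

\section{Construction of singular pairs}
In this section the triple and its degenerating symbol are fixed. We look for a pair with this symbol and a vector $v$ such that
\begin{equation}\label{null}
v\in(E_{\nu-1}^s)^n,\qquad v^\sharp=v_*,\qquad Pv=0,\qquad(DQ-NC)v=0 .
\end{equation}
Such a pair is singular. The equations \eqref{null} are two linear problems, to be solved one after the other. They involve the operators
\begin{equation}\label{ops}
\begin{aligned}
P&:(Z_{\nu-1}^s)^n\to(Z_\nu^{s+1})^{n-m},\\
S_v&:(Z_0^\sigma)^m\times(Z_1^{\sigma+1})^p\to Z_\nu^{s+\sigma+1},\qquad S_v(d,\kappa)=(dQ-\kappa C)v .
\end{aligned}
\end{equation}
By (D1), (D2) and Lemma~\ref{Lmult}, both have closed ranges of finite codimension.

We first take $\sigma=0$ and $s=\nu-1$. We start from the model system $\dot z(t)=A\dot z(t-1)-z(t)+Bu(t)$, whose characteristic matrix is
$$
\Delta_0=\alpha I-\beta A,\qquad \alpha=\lambda+1,\quad\beta=\lambda\e^{-\lambda}.
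$$

\begin{lemma}\label{Lpencil}
For $k\ge0$ one has $Z_{k+1}^{k+1}=\sum_{j=0}^k\alpha^{k-j}\beta^jZ_1^1$.
\end{lemma}
\begin{proof}
By induction, it suffices to show that $Z_{k+1}^{k+1}\subset\alpha Z_k^k+\beta^kZ_1^1$ for $k\ge1$. Let $f\in Z_{k+1}^{k+1}$, and let $g$ be the last piece of $g_f$. Then $f-\beta^k\lambda\widehat g\in Z_k^{k+1}$. Also $\beta^k\in Z_k^{k+1}$ and $\beta(-1)\ne0$. Hence, for a suitable constant $c$, the function $f-\beta^k(\lambda\widehat g+c)$ lies in $Z_k^{k+1}$ and vanishes at $-1$. By Lemma~\ref{LHardy} it belongs to $\alpha Z_k^k$.
\end{proof}

\begin{proposition}\label{Pgen}
In the affine space of matrices $\Delta$ with symbol $I-wA$ there is an open set $\mathcal O$ which contains all but countably many points of every line through $\Delta_0$, and such that each $\Delta\in\mathcal O$ has a singular submersive pair of order zero with symbol $(D_*,N_*)$.
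\end{proposition}
\begin{proof}
Let $\mathcal O$ be the set of $\Delta$ for which \eqref{null} has a solution, with $D=D_*$ and $N^\sharp=N_*$, such that the three operators $P$, $S_v$ and $\dd\chi|_{\mathcal V}$ are onto.

We show that $\Delta_0\in\mathcal O$. For $h\in\Pi_k$ put $h^{[k]}=\alpha^kh(\beta/\alpha)$. This is an element of $E_k^k$ with symbol $h$, and the operation respects products. Thus $v_0=v_*^{[\nu-1]}$ and $N_0=N_*^{[1]}$ solve \eqref{null}, with $M=M_*^{[1]}$. By Lemma~\ref{Lpencil}, the space $Z_{k+1}^{k+1}$ is spanned by the products $h^{[k]}\kappa$ with $h\in\Pi_k$ and $\kappa\in Z_1^1$. So the three operators are onto by (D1), (D2) and Lemma~\ref{Lsym}, respectively.

Let $\Delta$ be another matrix with the same symbol. Its block $P$ sends $v_0$ to a vector with zero symbol. Using the right inverses \eqref{rinv}, when they exist, we put
\begin{equation}\label{cont}
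v=v_0-P^{-1}_{\rm right}Pv_0,\qquad
N=N_0-(S_v)^{-1}_{\rm right}\big((D_*Q-N_0C)v\big),
\end{equation}
the second formula being read row by row. This solves \eqref{null} and does not change the symbols. Any point of $\mathcal O$ can serve as the base point in \eqref{cont}. Since $v$ and $N$ are continuous near the base point, $\mathcal O$ is open.

Now apply \eqref{cont} to $\Delta_0+\tau(\Delta-\Delta_0)$, $\tau\in\Cset$. By Lemma~\ref{Lmult}, each of the three operators differs from its value at $\tau=0$ by a compact operator. Hence each operator $LJ$ in \eqref{rinv} is the identity plus a compact operator, and is the identity at $\tau=0$. By the analytic Fredholm theorem, $P^{-1}_{\rm right}$ and $v$ are holomorphic outside a discrete subset of $\Cset$. On the remaining connected open set the same theorem applies to $S_v$. After removing a second discrete set, it applies to $\dd\chi|_{\mathcal V}$. Only countably many values of $\tau$ are lost. If $\Fset=\Rset$, all these objects are real for real $\tau$.
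\end{proof}

We turn to arbitrary kernels, subject only to spectral controllability and observability:
\begin{equation}\label{Haut}
\rank\big(\Delta(\lambda),\ B\big)=n,\qquad\rank\binom{\Delta(\lambda)}{C}=n\qquad\text{for all }\lambda\in\Cset .
\end{equation}
Three lemmas are needed.

\begin{lemma}\label{Llarge}
Let $X_s=\bigoplus_jZ_{\nu_j}^{s+a_j}$ (a finite sum) and $Y_s=(Z_\nu^{s+a})^k$, where $\nu\ge1$ and $a_j,a\ge0$. Suppose that a matrix $L$ of entire functions has rank $k$ at every point, and that for every $s\ge0$ it maps $X_s$ boundedly into $Y_s$ with range of finite codimension. Then, for all large $s$, $LX_s=Y_s$, and for each $c\in\Cset$ the values $x(c)$ of the solutions $x\in X_s$ of $Lx=0$ span $\ker L(c)$.
\end{lemma}
\begin{proof}
Let $V_s\subset Y_s^*$ be the annihilator of $LX_s$. The restriction map $V_{s+1}\to V_s$ is injective, because $Y_s$ is dense in $Y_{s+1}$. The dimensions are finite, so it is bijective for large $s$. The adjoint of multiplication by $\lambda$ is a second map $V_{s+1}\to V_s$. If these spaces are not zero, there are therefore a number $c$ and a nonzero $\varphi\in V_{s+1}$ which vanishes on $(\lambda-c)Y_s$. By Lemma~\ref{LHardy}, $\varphi(f)=bf(c)$ for some row $b$. The space $X_{s+1}$ contains the constant vectors, so $bL(c)=0$ and $b=0$. This contradiction proves that $LX_s=Y_s$.

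If $\xi\in\ker L(c)$, then $L\xi\in Y_{s+1}$ vanishes at $c$. So $L\xi=(\lambda-c)Lx$ with $x\in X_s$. The vector $\xi-(\lambda-c)x\in X_{s+1}$ is a solution with value $\xi$ at $c$.
\end{proof}

\begin{lemma}\label{Lpos}
Let $\mathcal K$ be a nonempty closed affine subspace, over $\Fset$, of a finite product of spaces $E_\nu^s$. Let $\mathcal K_c$ be the set of values at $c$ of its complexification, and suppose that $\dim\mathcal K_c$ does not depend on $c$. Let $G(\lambda,\xi)$ be a holomorphic vector function. Suppose that, for every $c$, the zero set of $G(c,\cdot)$ in $\mathcal K_c$ is empty or has codimension at least two. Then some $x\in\mathcal K$ satisfies $G(\lambda,x(\lambda))\ne0$ for all $\lambda\in\Cset$.
\end{lemma}
\begin{proof}
The elements that satisfy the conclusion on a given closed disc form an open set. By Baire's theorem it suffices to prove that this set is dense. Let $x_0\in\mathcal K$. By compactness there are directions $x_1,\dots,x_q$ of $\mathcal K$ such that $\tau\mapsto x_0(c)+\sum\tau_jx_j(c)$ maps $\Cset^q$ onto $\mathcal K_c$ for all $c$ in a neighbourhood of the disc. Over this neighbourhood, the analytic set of $(c,\tau)$ on which $G$ vanishes has fibres of dimension at most $q-2$. So it has dimension at most $q-1$. Its projection to $\Cset^q$ is covered by countably many complex submanifolds of dimension less than $q$. Each of them meets $\Fset^q$ in a set of measure zero. Hence there are arbitrarily small $\tau\in\Fset^q$ outside the projection.
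\end{proof}

\begin{lemma}\label{Lsub}
Let a pair with symbol $(D_*,N_*)$ and a vector $v$ satisfy \eqref{null}. Suppose that the operators \eqref{ops} are onto, and that $v(\lambda)\ne0$ and $\rank M(\lambda)=n-1$ for all $\lambda\in\Cset$. Then the pair is submersive.
\end{lemma}
\begin{proof}
By Lemmas~\ref{Lsym} and \ref{Lmult}, the range $\mathcal R=\dd\chi(\mathcal V)$ is closed. We prove that it is dense.

We have $\adj M=v\eta$, where $\eta$ is an entire row without zeros and $\eta M=0$. By \eqref{der} and the surjectivity of $S_v$,
$$
\mathcal R=\eta B(Z_\nu^{s+\sigma+1})^m .
$$
Let $b$ be a column with $b_i\in Z_\nu^{s+s_i}$. Since $P$ is onto, there is $x\in(Z_{\nu-1}^s)^n$ such that the first $n-m$ components of $b-Mx$ vanish. Thus $\eta b=\eta(b-Mx)\in\mathcal R$. In other words,
\begin{equation}\label{range}
\eta_iZ_\nu^{s+s_i}\subset\mathcal R,\qquad i=1,\dots,n .
\end{equation}

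In the closed right and left half-planes put
$$
M_\pm=\diag(\omega_\pm^{1,s_i})^{-1}M,\qquad v_\pm=v/\omega_\pm^{\nu-1,s},\qquad
(\eta_\pm)_i=\eta_i\,\omega_\pm^{\nu,s+s_i}/\omega_\pm^{n,\ell}.
$$
Then $\adj M_\pm=v_\pm\eta_\pm$. The functions $M_\pm$ and $v_\pm$ are bounded. The norms of $\adj M_\pm$ and $v_\pm$ are also bounded away from zero. On bounded sets this follows from the assumptions, and for large $|\lambda|$ from \eqref{asym}, (D2) and (D3). Therefore
\begin{equation}\label{twosided}
0<\inf\|\eta_\pm\|\le\sup\|\eta_\pm\|<\infty .
\end{equation}

Let $\Phi$ represent, as in Lemma~\ref{LHardy}, a functional on $Z_n^\ell$ which vanishes on $\mathcal R$. By \eqref{range}, \eqref{twosided} and that lemma,
$$
\Phi\eta=h^++h^-\quad\text{on }\ii\Rset,\qquad\omega_\pm^{\nu,s+s_i}h_i^\pm\in H^2_\pm .
$$
Multiplication by $M$ gives $h^+M+h^-M=0$. The entries of $\omega_\pm^{\nu-1,s}h^\pm M$ lie in $H^2_\pm$. Since the sum in Lemma~\ref{LHardy} is direct, $h^+M=h^-M=0$. The left kernel of $M(\lambda)$ is spanned by $\eta(\lambda)$. Hence $h^\pm=\psi_\pm\eta$, with scalar functions $\psi_\pm$ holomorphic in the half-planes. The lower bound in \eqref{twosided} gives $\omega_\pm^{n,\ell}\psi_\pm\in H^2_\pm$. So $\Phi=\psi_++\psi_-$ represents the zero functional.
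\end{proof}

\begin{proposition}\label{Pall}
If \eqref{Haut} holds, then for every sufficiently large $\sigma$ there is a singular submersive pair of order $\sigma$ with symbol $(D_*,N_*)$.
\end{proposition}
\begin{proof}
Condition \eqref{Haut} says that, for each $c\in\Cset$, the space $\ker P(c)$ has dimension $m$ and the map
\begin{equation}\label{inj}
\ker P(c)\ni\xi\mapsto(Q(c)\xi,\ C\xi)
\end{equation}
is injective.

Let $m\ge2$. Fix $s$ so large that Lemma~\ref{Llarge} applies to $P$. The vector $P\lambda^sv_*(\e^{-\lambda})$ has zero symbol, and $P$ is onto. So the affine space of $v\in(E_{\nu-1}^s)^n$ with $v^\sharp=v_*$ and $Pv=0$ is not empty. Its values at $c$ fill $\ker P(c)$, in which the origin has codimension $m\ge2$. By Lemma~\ref{Lpos} it contains a vector $v$ without zeros. We fix this $v$.

By \eqref{inj}, the vectors $Qv$ and $Cv$ have no common zeros. So Lemma~\ref{Llarge}, with $\sigma$ in place of $s$, applies to $S_v$. For all large $\sigma$ we can thus correct $(\lambda^\sigma D_*,\lambda^{\sigma+1}N_*(\e^{-\lambda}))$ by an element of $\mathcal V$ to obtain a solution of \eqref{null}. Moreover, the values at $c$ of these solutions fill the space of all matrices $(D(c),N(c))$ with $(D(c)Q(c)-N(c)C)v(c)=0$. By \eqref{inj} again, the induced map
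$$
D(c)Q(c)-N(c)C:\ \ker P(c)/\Cset v(c)\to\Cset^m
$$
is then an arbitrary $m\times(m-1)$ matrix. The rank of $M(c)$ is $n-1$ exactly when this map is injective. The non-injective matrices of this size have codimension two. Lemma~\ref{Lpos}, with $G=\adj M$, yields a solution with $\rank M(\lambda)=n-1$ everywhere. It is submersive by Lemma~\ref{Lsub}.

Let $m=1$. The column $v=\adj M\cdot B$ consists of the signed maximal minors of $P$. It does not depend on the pair, it has no zeros, and $Pv=0$. Here $\chi(D,N)=(DQ-NC)v$ is linear. By Lemma~\ref{Lsym}, the components of $Cv^\sharp$ span $\Pi_{n-1}$. So Lemma~\ref{Llarge} and \eqref{inj} show that $\chi(\mathcal V)=Z_n^\ell$ for large $\sigma$. Hence every pair is submersive, and any pair with symbol $(D_*,N_*)$ can be corrected to a singular one.
\end{proof}

\section{Removal of the neutral term from the feedback}
In this section $\Fset=\Cset$. For $X\in\Cset^{m\times p}$ put
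$$
M_X=I-w(A+BXC),\qquad\pi(X)=\det M_X\in1+w\Pi_{n-1},\qquad F=\pi^{-1}(\pi(0)).
$$
If a controller with $K_0=0$ assigns a function with symbol $\det(I-wA)$, then $K_{-1}\in F$. We shall move $K_{-1}$ along $F$ to the origin, keeping the whole spectrum fixed.

\begin{lemma}\label{Lconn}
If $n\le m(p-1)$, then for a generic triple the set $F$ is connected and $\pi$ is a submersion at all its points.
\end{lemma}
\begin{proof}
As before we keep $B$ fixed. A dominant polynomial map of complex affine spaces is a submersion and a locally trivial topological fibration over some nonempty Zariski open set \cite{Verdier}. We apply this to $(A,C,X)\mapsto(A,C,\pi(X))$.

Let $(A,C)$ have a degenerating symbol of the second kind. By Lemma~\ref{Lsym}, the map $(D,Y)\mapsto\chi^\sharp(D,wY)$ has a holomorphic right inverse near $0\in\Pi_n$. Let $(D,Y)$ be its value at $\varepsilon h$, where $h\in1+w\Pi_{n-1}$, and put $X(\varepsilon,h)=D^{-1}Y$. For $h$ in a compact set and small $\varepsilon>0$, this is a continuous solution of $\pi(X)=h$, by \eqref{hom} and \eqref{lead}. Together with Lemma~\ref{Lgen}, this shows that our map is dominant. Let $\mathcal U$ be a Zariski open set as above, over which such symbols exist.

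Fix $(A,C)$ for which the slice $U$ of $\mathcal U$ is not empty, and let $h_0\in U$. The set $\pi^{-1}(U)$ is Zariski open, hence connected. So the loops in $U$ based at $h_0$ act transitively on the components of $\pi^{-1}(h_0)$. The points $X(\varepsilon,h_0)$ with small $\varepsilon>0$ lie in one component. Every loop $h_\tau$ has the closed lift $X(\varepsilon,h_\tau)$ for small $\varepsilon$, so this component is fixed by all loops. Therefore the fibre is connected.

Finally, choose a matrix $X_1$ which occurs in the preimage of $\mathcal U$. For generic $(A,C)$, the point $(A-BX_1C,C,X_1)$ lies in this preimage, and $F$ is a translate of the fibre through it.
\end{proof}

Fix the system, the order $\sigma$, and an admissible function $f$ with $f^\sharp=\pi(0)$. We call $X\in F$ \emph{attained} if there is a submersive controller with $N^\sharp=wX$ and $\chi(D,N)=f$.

\begin{proposition}\label{Pglue}
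Suppose that $F$ is connected and that $\pi$ is a submersion at all its points. If one point of $F$ is attained, then all are.
\end{proposition}
\begin{proof}
It suffices to find, for each $X_0\in F$, a neighbourhood $U$ in $F$ such that if $X\in U$ is attained, then so is every $X'\in U$.

We work on the imaginary axis, with $w=\e^{-\lambda}$ and the norms of Lemma~\ref{LHardy}. Put $a_X=C\adj M_X\,B$. Since $\pi$ is a submersion, the entries of $a_{X_0}$ span $\Pi_{n-1}$. By Lemma~\ref{Lmult}, the operator
$$
T:(Z_1^{\sigma+1})^{m\times p}\to Z_n^\ell,\qquad T\delta N=-(\lambda+1)^{\ell-\sigma-1}\tr(a_{X_0}\delta N),
$$
has closed range of finite codimension. Hence there is $c_0>0$ such that
\begin{equation}\label{ess}
\liminf\|T^*\varphi_j\|\ge c_0\quad\text{whenever }\|\varphi_j\|=1\text{ and }\varphi_j\to0\text{ weakly}.
\end{equation}
Let $\varepsilon\in(0,1)$ be a small number, to be chosen in terms of the triple, $X_0$ and $c_0$ only. Using straight lines in a chart of $F$, we choose $U$ so that any $X,X'\in U$ are joined by a map $\gamma$ into $F$, holomorphic near the closed unit disc, with
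$$
\gamma(0)=X,\qquad\gamma(1)=X',\qquad\|\gamma-X_0\|<\varepsilon .
$$
Let $X$ be attained by $(D,N)$. Then
$$
\widetilde M:=\diag\big((\lambda+1)^{-s_i}\big)M=M_X+r,
$$
where $r\in L_2(\ii\Rset)$ is continuous and tends to zero at infinity.

\emph{An approximate solution.} The function $\gamma(\lambda/(\lambda-1))-X'$ is holomorphic and bounded in the half-plane $\operatorname{Re}\lambda<1/2$, and it is $O(1/|\lambda|)$ there. So it equals $\int_0^\infty\e^{\lambda t}g(t)\dd t$ with $\e^{t/2}g\in L_2(0,\infty)$. For large $R$ put $\gamma_R(\lambda)=\gamma(\lambda/(\lambda-R))$ and
$$
N_R=N+(\lambda+1)^{\sigma+1}\e^{-\lambda}\Big(X'-X+\int_0^1\e^{\lambda t}Rg(Rt)\dd t\Big).
$$
Then $(D,N_R)$ is a controller with $N_R^\sharp=wX'$. The corresponding normalized matrix is
$$
\widetilde M_R=M_{\gamma_R}+r+e_R .
$$
The error $e_R$ comes from the omitted integral over $(1,\infty)$. By the exponential decay of $g$, it tends to zero in $L_2\cap L_\infty$ as $R\to\infty$. The matrices $\widetilde M_R$ are uniformly bounded and converge to $\widetilde M$ locally uniformly.

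Since $X'\in F$, the function $\chi(D,N_R)-f$ belongs to $Z_n^\ell$. Since $\gamma$ takes its values in $F$, we have $\det M_{\gamma_R}=\det M_X$ at every point of the axis. Therefore
$$
|\det(M_{\gamma_R}+r)-\det(M_X+r)|\le\text{const}\,\|r(\lambda)\|,
$$
uniformly in $R$. The left side tends to zero pointwise. By dominated convergence,
\begin{equation}\label{resid}
\|\chi(D,N_R)-f\|\to0 .
\end{equation}

\emph{Uniform surjectivity.} Let $L$ and $L_R$ be the operators $\dd\chi|_{\mathcal V}$ at $(D,N)$ and $(D,N_R)$. By dominated convergence, $L_R\to L$ strongly. Put $a=C\adj\widetilde M\,B$ and $a_R=C\adj\widetilde M_R\,B$. On the variations $\delta N$, the operator $L_R$ has the form of $T$, with $a_{X_0}$ replaced by
$$
a_R=a_{X_0}+(a-a_X)+\big[(a_X-a_{X_0})+(a_R-a)\big].
$$
The term $a-a_X$ corresponds to a multiplier with zero symbol. It gives a compact operator which does not depend on $R$. Outside a bounded part of the axis we have $\|r\|\le1$. There the bracket is at most $c_1\varepsilon+o(1)$, where $c_1$ depends only on the triple and $X_0$. On the bounded part the same estimate holds, because $a_R\to a$ uniformly. We can thus choose $\varepsilon$, independently of the controller, so that the bracket gives an operator of norm at most $c_0/2$ for all large $R$.

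Suppose that $\|\varphi_j\|=1$, $R_j\to\infty$ and $L_{R_j}^*\varphi_j\to0$. By strong convergence, each weak limit point of $\varphi_j$ is orthogonal to the range of $L$. As $L$ is onto, $\varphi_j\to0$ weakly. The compact term then disappears in the limit, and we get $\limsup\|T^*\varphi_j\|\le c_0/2$. This contradicts \eqref{ess}. So for large $R$ the operators $L_R$ have uniformly bounded right inverses $J_R$.

\emph{Correction.} For $h\in\mathcal V$ put $\Psi_R(h)=\chi((D,N_R)+h)-f\in Z_n^\ell$. The variation $h$ changes $\widetilde M_R$ by a matrix whose $L_2$ and $L_\infty$ norms are at most $\text{const}\,\|h\|$. Hence the second derivative of $\Psi_R$ is bounded on the unit ball, uniformly in $R$. By \eqref{resid}, for large $R$ the map $\varphi\mapsto\varphi-\Psi_R(J_R\varphi)$ is a contraction of a fixed small ball, and its fixed point $\varphi_R$ tends to zero. The controller $(D,N_R)+J_R\varphi_R$ has $\chi=f$ and $N^\sharp=wX'$. Its derivative differs from $L_R$ by $o(1)$ in norm, so it is submersive for large $R$. Thus $X'$ is attained.
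\end{proof}

\section{Conditions for spectral assignment}
We can now answer the question of the introduction. The field $\Fset$ is $\Rset$ or $\Cset$. The system, the target function and the controller are all over $\Fset$.

\begin{theorem}\label{T1}
\begin{enumerate}
\item[i)] Let $mp\ge n$. For a generic triple $(A_{-1},B,C)$ there is an open dense set of kernels $(A_2,A_3)$ in $L_2$ for which every admissible function of order zero is assigned by a feedback \eqref{fb}. The same conclusion holds for the system
$$
\dot z(t)=A_{-1}\dot z(t-1)+A_0z(t)+A_1z(t-1)+Bu(t),\qquad y(t)=Cz(t),
$$
for all $(A_0,A_1)$ outside a closed set of measure zero.
\item[ii)] Let $mp<n$. For every system \eqref{sys} and every order $\sigma$, only a meagre set of admissible functions can be assigned.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma~\ref{Lgen}, a generic triple has a degenerating symbol. By Propositions~\ref{Pgen} and \ref{Pscale}, the conclusion of i) holds for all $\Delta$ in the open dense set $\mathcal O$. Its preimage in the space of kernels is open and dense. The family with point delays contains $\Delta_0$, at $(A_0,A_1)=(-I,0)$. The complement of $\mathcal O$ in this family is closed and meets each line through that point in an at most countable set. So it has measure zero. Part ii) is Proposition~\ref{Pnec}.
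\end{proof}

\begin{remark}
The closed loop in i) is a system \eqref{sys}. Hence the admissible functions of order zero are exactly the characteristic determinants of such systems of dimension $n$. Part i) therefore assigns the whole spectrum of any of them, with multiplicities and with no other eigenvalues. The choice $f=(\lambda+\omega)^n$ leaves the single eigenvalue $-\omega$.
\end{remark}

\begin{theorem}\label{T2}
Suppose that $(A_{-1},B,C)$ has a degenerating symbol, as a generic triple does when $mp\ge n$. For arbitrary kernels $A_2,A_3$ the following are equivalent:
\begin{enumerate}
\item[i)] the rank conditions \eqref{Haut} hold;
\item[ii)] there is $\sigma$ such that every admissible function of order $\sigma$ is assigned by a controller of order $\sigma$;
\item[iii)] this is true for all sufficiently large $\sigma$.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{Pall} and \ref{Pscale} show that i) implies iii), which implies ii). If \eqref{Haut} fails at $c$, then either the rows of $P(c)$ are dependent, or $\Delta(c)$ and $C$ have a common null vector. In both cases $\det M(c)=0$ for every controller. So the admissible function $(\lambda-c')^\ell$, with a real $c'\ne c$, cannot be assigned.
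\end{proof}

\begin{theorem}\label{T3}
Let $n\le mp-\min(m,p)$. For a generic triple there is an open dense set of kernels for which:
\begin{enumerate}
\item[i)] every admissible function of order zero is assigned by a feedback \eqref{fb} with $K_0=0$;
\item[ii)] if $\Fset=\Cset$, every admissible function of order zero with symbol $\det(I-wA_{-1})$ is assigned by a feedback
$$
u(t)=\int_{-1}^0K_2(\theta)\dot y(t+\theta)\dd\theta+\int_{-1}^0K_3(\theta)y(t+\theta)\dd\theta .
$$
In particular, such a feedback assigns the spectrum of any system \eqref{sys} with the same matrix $A_{-1}$.
\end{enumerate}
If $n\le m(p-1)$ and the triple is generic, the corresponding statements, with $K_0=0$ in i) and $K_0=K_{-1}=0$ in ii), hold for all kernels satisfying \eqref{Haut} and all sufficiently large orders.
\end{theorem}
\begin{proof}
Since $\det(\Delta-BKC)=\det(\Delta^T-C^TK^TB^T)$, inputs and outputs can be interchanged in order zero. So we may assume $n\le m(p-1)$. By Lemma~\ref{Lgen}, a generic triple has a degenerating symbol of the second kind. Propositions~\ref{Pgen} and \ref{Pscale} give i), with a submersive controller and $\chi=f$. In the situation of ii), its matrix $K_{-1}$ is an attained point of $F$. By Lemma~\ref{Lconn} and Proposition~\ref{Pglue}, the point $0\in F$ is attained too. For the last assertion, use Proposition~\ref{Pall} in place of Proposition~\ref{Pgen}.
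\end{proof}

\begin{remark}
The term $K_0$ cannot be dropped from Theorem~\ref{T1} over $\Rset$. If $K_0=0$, the symbol of the closed loop determinant is $\det(I-w(A_{-1}+BK_{-1}C))$. For even $m,p$ and $n=mp$ there is a nonempty open set of real triples for which this polynomial cannot be assigned arbitrarily by a real $K_{-1}$ \cite{EG}.
\end{remark}

\section{Conclusion}
For generic neutral type systems, output feedback of the form \eqref{fb} assigns the whole spectrum arbitrarily exactly when $mp\ge n$. For the two narrower classes of feedback in Theorem~\ref{T3}, the range $mp-\min(m,p)<n\le mp$ is not settled here, apart from the real obstruction just mentioned. We also do not know whether part ii) of that theorem holds with real kernels. The positive results require the pair $(A_{-1},B)$ to be controllable, so they do not cover retarded systems with $m<n$. Finally, the proofs establish existence and give no bounds on the size or the robustness of the controller.

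\end{document}
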